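# Coherent information of CSS codes under local Pauli noise as a geometric mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niwa and Lee expressed the coherent information of a Calderbank-Shor-Steane (CSS) code under local Pauli noise through a random classical spin model, and concluded that its threshold equals that of the maximum-likelihood (ML) decoder. Here we give a short, self-contained proof for noise that acts independently and identically on the qubits. The ML success probability is the largest arithmetic mean of a decoder's success function, while the exponential of minus the lost coherent information is the largest geometric mean. The inequalities between them then follow from three trial functions. The two thresholds agree along any path of channels if the number of logical qubits is bounded. They agree for any number of logical qubits along paths on which the noise strictly increases by composition, such as independent bit and phase flips with increasing rates, or depolarizing noise. In the space of all single-qubit Pauli channels, the two correctable phases always have the same interior.

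## I. Introduction

A quantum memory protects its contents only while the noise stays below a threshold, and there are two natural ways to locate that threshold. One is to ask when the best decoder stops working. For stabilizer codes under Pauli noise, this leads to a disordered statistical mechanical (SM) model on its Nishimori line [1, 2]. The other is to ask when the noisy state begins to lose coherent information [3], which involves no decoder at all.

The second approach was developed for the toric code in Refs. [4, 5]. Niwa and Lee [6] extended it to a general CSS code with $k$ logical qubits. They computed the coherent information $I_c$ in terms of SM partition functions. They concluded that its threshold is attained by the ML decoder and is bounded above by the relative-entropy threshold, allowing $k\to\infty$.

The formula for $I_c$ goes back in substance to Refs. [7, 8], and very short derivations appear in Refs. [9, 10]. The delicate part is the equality of thresholds. Write $\Delta=k\log 2-I_c$, and let $P$ be the ML success probability. Reference [6] proves $e^{-\Delta}\le P$, and for the converse appeals to coherent information as a bound on decodable information. Made quantitative through Fano's inequality, that principle leaves a term of order $k(1-P)$. Accordingly, the converses in Refs. [10–12] assume bounded $k$ or $k(1-P)\to0$, and Ref. [12] notes that its bound becomes vacuous at finite rate. We know of no earlier complete proof for unrestricted $k$.

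In this paper we organize the argument around one pair of identities,
$$
P=\max_f\ (\text{arithmetic mean of }f),\qquad e^{-\Delta}=\max_f\ (\text{geometric mean of }f),
$$
where $f(e)$ is the probability that a decoder corrects the error $e$. The bound $e^{-\Delta}\le P$ becomes the arithmetic–geometric mean (AM–GM) inequality. For the converse, we let the decoder add a little noise of its own before decoding. This gives a bound in which neither $k$ nor the code length appears.

The proof needs no symplectic Gram–Schmidt procedure, no algebra of logical Bell projectors, and no quantum data-processing theorem. Independent and correlated $X$ and $Z$ errors are handled together.

Several ingredients are borrowed. The second identity above is Gibbs' inequality. The converse uses a limiting case of reverse hypercontractivity [13, 14], which we prove from scratch. Smoothing a decoding set and inserting it into a variational formula is the method of Liu, van Handel, and Verdú [15]. They pay for the smoothing with a term of order $\sqrt n$ at block length $n$, whereas we absorb it into the noise rate. Relatedly, Tomamichel [16] applied the blowing-up lemma to the ML success set to obtain a strong converse for stabilizer codes.

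Sections II and III fix the notation and the noise model. Section IV states and proves the theorem, and Sec. V concludes. The Appendix, which the proof does not use, shows that for unbounded $k$ one can have $P\to1$ and $\Delta\to\infty$ exactly at the threshold.

## II. Background

We label Pauli operators on $n$ qubits by $e=(e_x,e_z)\in\mathbb F_2^{2n}$ and write $W_e=X^{e_x}Z^{e_z}$. A CSS code is specified by parity check matrices with $H_xH_z^T=0$. Its stabilizer and normalizer have the label sets
$$
\mathcal S=\operatorname{Im}H_x^T\oplus\operatorname{Im}H_z^T
\quad\subset\quad
\mathcal N=\ker H_z\oplus\ker H_x, \tag{1}
$$
of sizes $2^{n-k}$ and $2^{n+k}$. The code space is the range of the rank-$2^k$ projector
$$
\Pi=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}W_s. \tag{2}
$$

We call a coset $C=e+\mathcal S$ a *class* and a coset $B=e+\mathcal N$ a *syndrome*. Each syndrome contains $4^k$ classes. The projectors $\Pi_B=W_e\Pi W_e^\dagger$, with $e\in B$, are mutually orthogonal, because they project onto different joint eigenspaces of the stabilizers.

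Errors in the same class act identically on the code space, up to a sign. For errors in different classes,
$$
\operatorname{tr}(\Pi W_e^\dagger W_{e'})=0\qquad(e+e'\notin\mathcal S), \tag{3}
$$
by Eq. (2) and the tracelessness of nonidentity Pauli operators.

## III. Setup

Let $\mu$ be a probability distribution on the single-qubit labels $\mathbb F_2^2=\{I,X,Z,Y\}$. Each qubit suffers an independent error drawn from $\mu$. We also write $\mu$ for the resulting product measure, and $\mathbb E$ for the average over errors of positive probability. The noise channel is
$$
\mathcal E[\rho]=\mathbb E\,W_e\rho W_e^\dagger . \tag{4}
$$

Let $|\Phi\rangle$ be maximally entangled between the code space of the system $Q$ and a reference $R$ of dimension $2^k$. Applying $\mathcal E$ to $Q$ gives the state $\rho_{QR}$. The coherent information and its deficit are
$$
I_c=S(\rho_Q)-S(\rho_{QR}),\qquad \Delta(\mu)=k\log2-I_c . \tag{5}
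$$

A recovery is any quantum channel $\mathcal R$ on $Q$. Its entanglement fidelity is $F(\mathcal R)=\langle\Phi|\mathcal R[\rho_{QR}]|\Phi\rangle$. The ML decoder measures the syndrome and undoes a most probable class within it, so it succeeds with probability
$$
P(\mu)=\sum_B\max_{C\subset B}\mu(C). \tag{6}
$$

For the relative entropy, let $|\bar0\rangle$ be the code state fixed by $Z^z$ for all $z\in\ker H_x$. The other logical basis states are $X^l|\bar0\rangle$ with $l\in\ker H_z\setminus\operatorname{Im}H_x^T$. We set $D_l=D(\rho\|\rho')$, where $\rho$ and $\rho'$ are the images of $|\bar0\rangle$ and $X^l|\bar0\rangle$ under $\mathcal E$. Any pair of distinct logical basis states reduces to this case by conjugation with a logical $X$ operator.

Now take a family of codes with $n\to\infty$ and a path of distributions $\mu_p$, $0\le p\le p_{\max}$. The threshold of a property is the supremum of those $p$ for which it holds at every $p'<p$. We consider four thresholds:

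| Threshold | Property |
|---|---|
| $p_{\rm th}^{\rm dec}$ | $F\to1$ for a given family of recoveries |
| $p_{\rm th}^{\rm opt}$ | $P\to1$ |
| $p_{\rm th}^{\rm coh}$ | $\Delta\to0$ |
| $p_{\rm th}^{\rm rel}$ | $\min_lD_l\to\infty$ |

Finally, we specify what it means for noise to grow. We call $\mu'$ *noisier than $\mu$ with margin $c>0$* if it is a convolution $\mu'=\mu*\nu$, where $\mu$ and $\nu$ are distributions on a nontrivial subgroup $\Gamma\subseteq\mathbb F_2^2$ and $\nu\ge c$ everywhere on $\Gamma$. Necessarily $c\le1/2$. A path is *increasing* if $\mu_q$ is noisier than $\mu_p$, with some margin, whenever $q>p$. Section IV G checks this for the standard noise models.

## IV. Results

**Theorem.** *Consider any CSS code with $k\ge1$ under the channel (4), with any $\mu$.*

*(i) The coherent information is*
$$
I_c=k\log2+\mathbb E\log\pi(e),\qquad \pi(e)=\frac{\mu(e+\mathcal S)}{\mu(e+\mathcal N)}, \tag{7}
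$$
*and $\mu(e+\mathcal S)$ is proportional to the partition function of the random SM model (14).*

*(ii) No recovery outperforms the ML decoder: $\max_{\mathcal R}F(\mathcal R)=P$. With $h$ the binary entropy,*
$$
-\log P\le\Delta\le h(P)+2k(1-P)\log2 . \tag{8}
$$
*In particular, $\Delta=0$, $P=1$, and the existence of an exact recovery are equivalent. Moreover, if $\mu'$ is noisier than $\mu$ with margin $c$, then*
$$
\Delta(\mu)\le-\frac1c\log P(\mu'). \tag{9}
$$

*(iii) For every $l\in\ker H_z\setminus\operatorname{Im}H_x^T$,*
$$
D_l\ge-\log(e^{\Delta}-1). \tag{10}
$$
*For independent bit and phase flips, $D_l$ is the disorder-averaged free energy of the domain wall $l$.*

*(iv) For any family of such codes,*
$$
p_{\rm th}^{\rm dec}\le p_{\rm th}^{\rm opt}=p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel} \tag{11}
$$
*along every increasing path, and along every path if $k$ is bounded. For any growth of $k$, the regions $\{\mu:P\to1\}$ and $\{\mu:\Delta\to0\}$ have the same interior in the simplex of all $\mu$.*

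### A. Coherent information via cosets

Let $\Phi_C$ be the projector onto $W_e|\Phi\rangle$ for $e\in C$. For any operator $A$ on $Q$ we have $\langle\Phi|A|\Phi\rangle=2^{-k}\operatorname{tr}(\Pi A)$. Equation (3) therefore says that the $\Phi_C$ are mutually orthogonal. Hence
$$
\rho_{QR}=\sum_C\mu(C)\,\Phi_C,\qquad \rho_Q=\sum_B\frac{\mu(B)}{2^k}\,\Pi_B \tag{12}
$$
are spectral decompositions. Their entropies are $-\mathbb E\log\mu(e+\mathcal S)$ and $k\log2-\mathbb E\log\mu(e+\mathcal N)$, respectively. Subtracting gives Eq. (7). We set $\pi=0$ on syndromes of probability zero.

### B. Mapping to random classical SM models

We use the standard mapping of Refs. [1, 2]. If $\mu$ has no zeros, expand its logarithm in the characters of $\mathbb F_2^2$:
$$
\log\mu(x,z)=J_0+J_x(-1)^x+J_z(-1)^z+J_y(-1)^{x+z}. \tag{13}
$$
Attach an Ising spin $\sigma_r$ to each row of $H_x$ and a spin $\tau_r$ to each row of $H_z$. A value $-1$ means that the corresponding stabilizer is multiplied into the error. As the spins vary, each element of $e+\mathcal S$ appears $2^d$ times, where $d=\dim\ker H_x^T+\dim\ker H_z^T$. Thus $\mu(e+\mathcal S)=2^{-d}e^{nJ_0}\mathcal Z(e)$, with
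$$
\begin{gathered}
\mathcal Z(e)=\sum_{\sigma,\tau}\exp\sum_{j=1}^n\left(J_xa_j+J_zb_j+J_ya_jb_j\right),\\
a_j=(-1)^{e_{x,j}}\prod_r\sigma_r^{(H_x)_{rj}},\qquad
b_j=(-1)^{e_{z,j}}\prod_r\tau_r^{(H_z)_{rj}} .
\end{gathered}\tag{14}
$$
If $\mu$ has zeros, the same counting applies with $\mu$ itself as the Boltzmann factor of each qubit, and the zeros become hard constraints. This proves (i), and exhibits the deficit as a quenched free energy difference:
$$
\Delta=\mathbb E\log\frac{\sum_{m\in\mathcal N/\mathcal S}\mathcal Z(e+m)}{\mathcal Z(e)} . \tag{15}
$$

For independent flips with rates $p_x$ and $p_z$, Eq. (13) gives $J_y=0$ and the Nishimori conditions $e^{-2J_a}=p_a/(1-p_a)$ for $a=x,z$. Then $\mathcal Z(e)=\mathcal Z_x(e_x)\mathcal Z_z(e_z)$, and Eq. (15) splits into the bit-flip and phase-flip terms of Ref. [6].

### C. Exact error correction

Call $f:\mathbb F_2^{2n}\to[0,1]$ a *score* if it is constant on classes and satisfies $\sum_{C\subset B}f(C)\le1$ for every syndrome $B$. An average of scores is a score. So is a translate $f(\cdot+u)$, because translation permutes the classes and the syndromes.

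Write $\mathrm{GM}[f]=\exp\mathbb E\log f$ for the geometric mean, with $\log0=-\infty$. Then
$$
\boxed{\ P=\max_{f\text{ score}}\mathbb E f,\qquad e^{-\Delta}=\max_{f\text{ score}}\mathrm{GM}[f].\ } \tag{16}
$$
The first maximum is attained by the indicator $f_{\rm ML}$ of the classes that the ML decoder selects. The second is attained by the score $\pi$. Indeed, $\mathrm{GM}[\pi]=e^{-\Delta}$ by Eq. (7), and for any score $f$ the AM–GM inequality gives
$$
\frac{\mathrm{GM}[f]}{\mathrm{GM}[\pi]}\le\mathbb E\,\frac f\pi\le\sum_B\mu(B)\sum_{C\subset B}f(C)\le1 . \tag{17}
$$

Every recovery defines a score $f(C)=\langle\Phi|\mathcal R[\Phi_C]|\Phi\rangle$, with $F(\mathcal R)=\mathbb Ef$. To see that it is a score, note that the $\Phi_C$ with $C\subset B$ are mutually orthogonal projectors inside the range of $\Pi_B\otimes1_R$. Hence
$$
\sum_{C\subset B}f(C)\le2^{-k}\operatorname{tr}\big(\Pi\,\mathcal R[\Pi_B]\big)\le2^{-k}\operatorname{tr}\Pi_B=1. \tag{18}
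$$
The ML decoder has score $f_{\rm ML}$, so $\max_{\mathcal R}F=P$. This optimality is known [16, 17], and the trace argument also appears in Ref. [9].

We now insert three trial scores into Eq. (16).

**The posterior.** For $f=\pi$, AM–GM gives the bound of Ref. [6],
$$
e^{-\Delta}=\mathrm{GM}[\pi]\le\mathbb E\pi\le P . \tag{19}
$$

**ML mixed with a random guess.** The score $f=Pf_{\rm ML}+(1-P)4^{-k}$ is at least $P$ on an event of probability $P$, and equals $(1-P)4^{-k}$ elsewhere. So $\Delta\le-\mathbb E\log f\le h(P)+2k(1-P)\log2$. This is Fano's bound, and it completes Eq. (8).

**ML after added noise.** Let $\mu'=\mu*\nu$ have margin $c$, and let $f'_{\rm ML}$ be the ML score for $\mu'$. Draw an independent error $u$ with i.i.d. components of law $\nu$, so that $e+u$ has law $\mu'$. The function $e\mapsto\mathbb E_uf'_{\rm ML}(e+u)$ is an average of translates of a score, hence a score. Therefore
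$$
e^{-\Delta(\mu)}\ \ge\ \mathrm{GM}_e\big[\mathbb E_uf'_{\rm ML}(e+u)\big]\ \ge\ \big(\mathbb E_{e,u}f'_{\rm ML}(e+u)\big)^{1/c}=P(\mu')^{1/c}. \tag{20}
$$
This is Eq. (9). It remains to prove the second inequality in Eq. (20).

### D. Reversing the AM–GM inequality

We show that every $f:\Gamma^n\to[0,1]$ satisfies
$$
\mathbb E_{e,u}f(e+u)\le\mathrm{GM}_e\big[\mathbb E_uf(e+u)\big]^{c}. \tag{21}
$$
This is a form of reverse hypercontractivity [13, 14]. As usual for such inequalities, we treat one qubit and then use induction.

**One number.** Put $g(t)=c+(1-c)t$. For $t\ge0$,
$$
\log g(t)+c(t-1)\ge\frac{t^c-1}{c}. \tag{22}
$$
Equality holds at $t=1$, and the left side minus the right side has derivative $(1-c)/g+c-t^{c-1}$. Weighted AM–GM determines its sign:

- For $t\ge1$ we have $g\le t$, so $(1-c)/g+c\ge(1-c)/t+c\ge t^{c-1}$.
- For $0<t\le1$ we have $t^{1-c}\le g\le1$, so $(1-c)/g+c\le1/g\le t^{c-1}$.

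The difference is thus smallest at $t=1$, which proves Eq. (22).

**One qubit.** Let $x\sim\mu$ and $w\sim\nu$ be independent. We claim that every $\varphi:\Gamma\to[0,\infty)$ satisfies
$$
\mathbb E_{\mu'}\varphi^c\le\mathrm{GM}_x\big[\mathbb E_w\varphi(x+w)\big]^c . \tag{23}
$$
The case $\varphi=0$ is trivial. Otherwise, since $\mu'>0$ on $\Gamma$, we may rescale so that $\mathbb E_{\mu'}\varphi=1$. Because $\nu\ge c$, the matrix
$$
K(x,y)=\frac{\nu(x+y)-c\,\mu'(y)}{1-c}
$$
is nonnegative. Its rows sum to one, it satisfies $\sum_x\mu(x)K(x,y)=\mu'(y)$, and
$$
\mathbb E_w\varphi(x+w)=\sum_yK(x,y)\,g(\varphi(y)).
$$
We apply concavity of the logarithm, then Eq. (22), whose linear term averages to zero, and then $s-1\ge\log s$:
$$
\mathbb E_x\log\mathbb E_w\varphi(x+w)\ \ge\ \mathbb E_{\mu'}\log g(\varphi)\ \ge\ \frac{\mathbb E_{\mu'}\varphi^c-1}{c}\ \ge\ \frac1c\log\mathbb E_{\mu'}\varphi^c .
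$$
This is Eq. (23).

**Many qubits.** For $n=0$, Eq. (21) reads $f\le f^c$, which holds because $0\le f\le1$. For $n\ge1$, separate the first qubit as $e=(x,\tilde e)$ and $u=(w,\tilde u)$, and define
$$
\varphi(y)=\mathrm{GM}_{\tilde e}\big[\mathbb E_{\tilde u}f(y,\tilde e+\tilde u)\big].
$$
Then
$$
\mathbb E_{e,u}f(e+u)\le\mathbb E_{\mu'}\varphi^c\le\mathrm{GM}_x\big[\mathbb E_w\varphi(x+w)\big]^c\le\mathrm{GM}_{x,\tilde e}\big[\mathbb E_{w,\tilde u}f(e+u)\big]^c .
$$
The first step is the induction hypothesis for each $f(y,\cdot)$, and the second is Eq. (23). The third is concavity of the geometric mean, $\mathbb E_w\mathrm{GM}_{\tilde e}\le\mathrm{GM}_{\tilde e}\mathbb E_w$. This proves Eq. (21) and completes (ii).

### E. Connection to Nishimori physics

The state $|\bar0\rangle$ is itself a CSS code with no logical qubits. Its stabilizer is $\mathcal S'=\operatorname{Im}H_x^T\oplus\ker H_x$, and $\mathcal S\subset\mathcal S'\subset\mathcal N$. By Eq. (3) for $\mathcal S'$, the vectors $W_e|\bar0\rangle$, one for each coset of $\mathcal S'$, are orthonormal. They diagonalize both $\rho$ and $\rho'$. Identifying $l$ with $(l,0)\in\mathcal N\setminus\mathcal S'$, we read off
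$$
D_l=\mathbb E\log\frac{\mu(e+\mathcal S')}{\mu(e+l+\mathcal S')}. \tag{24}
$$
For independent bit and phase flips the phase-flip factors cancel. What remains is $\mathbb E\log[\mathcal Z_x(e_x)/\mathcal Z_x(e_x+l)]$, the averaged free energy of the domain wall.

The two cosets in Eq. (24) are disjoint subsets of $e+\mathcal N$, and the first contains $e+\mathcal S$. For any $\mu$, the ratio is therefore at least $\pi/(1-\pi)$. Jensen's inequality and Eq. (19) give
$$
D_l\ \ge\ -\Delta-\log(1-\mathbb E\pi)\ \ge\ -\Delta-\log(1-e^{-\Delta})=-\log(e^\Delta-1),
$$
where $-\log0=+\infty$. This proves (iii). It is a finite-size form of the divergence argument in Refs. [6, 18].

### F. Thresholds

The inequalities $F\le P$, $e^{-\Delta}\le P$, and (10) give, respectively,
$$
p_{\rm th}^{\rm dec}\le p_{\rm th}^{\rm opt},\qquad p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm opt},\qquad p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel}.
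$$
Now let $p<p_{\rm th}^{\rm opt}$. If $k$ is bounded, Eq. (8) gives $\Delta(\mu_p)\to0$. If instead the path is increasing, fix $q$ with $p<q<p_{\rm th}^{\rm opt}$. Then $P(\mu_q)\to1$, and the margin between $\mu_p$ and $\mu_q$ does not depend on the code. So Eq. (9) gives $\Delta(\mu_p)\to0$. In both cases $p_{\rm th}^{\rm opt}\le p_{\rm th}^{\rm coh}$, which proves Eq. (11).

Finally, let $\omega$ be uniform on $\mathbb F_2^2$ and let $\delta_I$ be the point mass at the identity. For any $\mu$ and $0<t\le1$, the distribution
$$
(1-t)\mu+t\omega=\mu*[(1-t)\delta_I+t\omega] \tag{25}
$$
is noisier than $\mu$ with margin $t/4$. If $\mu$ is interior to the region $\{P\to1\}$, this distribution lies in that region for small $t$, and Eq. (9) gives $\Delta(\mu)\to0$. Together with Eq. (19), this shows
$$
\operatorname{int}\{P\to1\}\subseteq\{\Delta\to0\}\subseteq\{P\to1\}.
$$
The two regions thus have the same interior, and the theorem is proved. ∎

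### G. Examples

**Independent flips.** Flipping with rate $p$ and then with rate $r=(q-p)/(1-2p)$ is the same as flipping with rate $q$. For $p<q\le1/2$ we have $0<r\le1/2$. A single type of flip therefore has margin $r$, with $|\Gamma|=2$. Bit and phase flips together have margin $r_xr_z$, with $\Gamma=\mathbb F_2^2$.

The same holds for any two of the three flip types. Adding the third cannot reduce the margin, since convolution cannot decrease the minimum of $\nu$. So a nonconstant path of independent $X$, $Y$, and $Z$ flips is increasing whenever each rate is either identically zero or strictly increasing in $[0,1/2]$.

**Depolarizing noise.** Let $\mu_p$ give probability $p/3$ to each of $X$, $Y$, and $Z$. For $p<q\le3/4$, Eq. (25) with $t=4(q-p)/(3-4p)$ turns $\mu_p$ into $\mu_q$. Every CSS code therefore obeys
$$
-\log P(\mu_p)\ \le\ k\log2-I_c(\mu_p)\ \le\ -\frac{3-4p}{q-p}\log P(\mu_q). \tag{26}
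$$

## V. Conclusion

For a CSS code under independent, identically distributed Pauli noise, the ML success probability and the coherent information come from optimizing two different means over the same set of scores. AM–GM compares these means in one direction, and a small amount of added noise compares them in the other. This proves the threshold relations of Niwa and Lee along increasing noise paths, with no assumption on the rate, distance, or locality of the codes. For bounded $k$, Sec. IV D can be skipped and the path is arbitrary.

For unbounded $k$, the Appendix shows that some condition on the path is necessary. Along a path that is not increasing, the theorem still confines any disagreement between $P\to1$ and $\Delta\to0$ to the boundary of the decodable region. We have not addressed when $p_{\rm th}^{\rm coh}=p_{\rm th}^{\rm rel}$, nor whether Eq. (9) has an analogue for non-Pauli noise.

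## Appendix: Behavior exactly at the threshold

We construct a CSS family with $P\to1$ and $\Delta\to\infty$ at the same noise rate. The estimates are the standard random-binning and central-limit bounds of source coding.

Take pure bit-flip noise with fixed $0<p<1/2$. Let $H_x=0$ and let $H_z$ have $m$ rows. Distinct bit-flip errors then lie in distinct classes, so $\pi(e)=\mu(e)/\mu(e+\mathcal N)$. The variable $-\log\mu(e)$ is a sum of $n$ i.i.d. terms with mean $h(p)$ and variance $v^2>0$. Let $\xi(t)$ be the probability that a standard Gaussian exceeds $t$. Fix $t>0$ and set
$$
m=\left\lceil\frac{nh(p)+(t+1)v\sqrt n}{\log2}\right\rceil ,
$$
which is less than $n$ for large $n$.

**Decoding.** The set $T=\{e:-\log\mu(e)\le nh(p)+tv\sqrt n\}$ has at most $e^{nh(p)+tv\sqrt n}$ elements. By the central limit theorem, its probability is $1-\xi(t)+o(1)$. For uniformly random $H_z$, two given distinct errors share a syndrome with probability $2^{-m}$. A decoder that searches $T$ for the observed syndrome therefore has average failure probability at most $\xi(t)+o(1)+e^{-v\sqrt n}$. Hence some $H_z$ satisfies $1-P\le\xi(t)+o(1)$.

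**Deficit.** At most $2^m$ syndromes occur. So $\mu(e+\mathcal N)\ge2^{-m}e^{-v\sqrt n}$, except with probability at most $e^{-v\sqrt n}$. Also, $-\log\mu(e)\ge nh(p)+(t+3)v\sqrt n$ with probability $\xi(t+3)+o(1)$. When both bounds hold, $-\log\pi(e)\ge v\sqrt n-\log2$. Since $-\log\pi$ is never negative,
$$
\Delta\ge\big(\xi(t+3)-o(1)\big)\big(v\sqrt n-\log2\big)\longrightarrow\infty .
$$

For each $t=1,2,\dots$, choose $n$ so large that $1-P\le2\xi(t)$ and $\Delta\ge t$. This gives the required family.

By Eq. (9), this family has $\Delta\to0$ at every rate below $p$, and $P\to0$ at every rate in $(p,1/2]$. Thus $p$ is the common threshold, and the implication $P\to1\Rightarrow\Delta\to0$ fails there. A path that rises to this rate and then stays constant would have $p_{\rm th}^{\rm coh}<p_{\rm th}^{\rm opt}$. So Eq. (11) cannot extend to arbitrary paths when $k$ is unbounded.
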